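# A minimax Boolean programming problem whose efficient solutions have a small stability radius for every cost matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the vector minimax Boolean programming problem with $m$ variables and $n$ criteria, each criterion being the largest cost of a solution over a set $T$ of permutations. We ask how large the stability radius of an efficient solution can be, relative to the norm of the cost matrix, when both the matrix and the solution are chosen in the most favourable way. For $|T|=1$ the answer is 1. For every $m\ge 1024$ we construct a feasible set and a set $T$, of size $2^{\Theta(m\log m)}$, for which the answer is at most $m\,2^{-(m/\log_2 m)^{1/3}/(2n)}$. For every problem the answer is at least $2^{-m/n}/(4m)$, and also at least $(4m)^{1-|T|}$. In the scalar case the constructed problem has no isolating integer weights of polynomial magnitude.

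**Keywords:** sensitivity analysis, stability radius, minimax Boolean programming, Pareto optimal solution, isolation lemma.

## 1. Introduction

The costs in a discrete optimization model are known with finite accuracy. A solution is therefore reliable only if it stays optimal under errors of the corresponding size. The stability radius measures the errors that a solution tolerates. It has been studied extensively for linear and bottleneck objectives (see Sotskov et al., 1995; Chakravarti and Wagelmans, 1998).

Emelichev, Krichko and Nikulin (2004) considered a vector problem in which the cost of a Boolean vector is maximized over a prescribed set $T$ of permutations of its coordinates. They singled out efficient solutions of infinite stability radius and stated a formula for the radius of the others. Formulas and attainable bounds were later found for other nonlinear criteria (see, e.g., Gurevsky and Emelichev, 2007; Emelichev and Korotkov, 2011). Results of this kind describe the radius for a given cost matrix. They do not say whether a given feasible set and set $T$ admit any matrix for which the radius is of useful size.

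For a linear problem such matrices are plentiful. Any feasible solution can be given a radius equal to the largest absolute cost, and in the scalar case even random costs do well. By the isolation lemma of Mulmuley et al. (1987), independent uniform costs from $\{1,\dots,2m\}$ give a unique optimum with probability at least $1/2$. Beier and Vöcking (2006) extended this to continuous distributions. Friedlander (2026) obtained finer estimates, which imply that Gaussian noise of standard deviation $\delta$ gives a radius of order at least $\delta/m$ at any fixed confidence level.

For minimax objectives the closest result known to us concerns number partitioning, which is a problem with $|T|=2$. With random data its optimal imbalance is exponentially small (Karmarkar et al., 1986). Any resulting fragility is due to the data, however: we show that for $|T|=2$ suitable costs always give a relative radius of at least $1/(4m)$.

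Our main result (Theorem 3.3) is that for large $T$ the structure of the problem alone can force instability. We construct a problem in which, for any fixed number of criteria, **every** efficient solution of **every** cost matrix has relative radius at most $2^{-\Omega((m/\log m)^{1/3})}$. So the results of Emelichev et al. (2004) cannot be supplemented, for general $T$ and a fixed number of criteria, by an inverse polynomial guarantee, whether for random, smoothed or specially designed costs. We know of no earlier example of this kind. Theorem 3.1 shows that the exponent $1/3$ cannot be raised above 1, and Theorem 3.2 shows that $|T|$ must grow with $m$ in any such example.

The lower bounds use the standard device of weights on separated scales. The construction uses the classical pigeonhole argument for equal subset sums (see Erdős, 1956). We apply it first to items and then to remainders, in the spirit of the differencing method of Karmarkar and Karp (1982). All proofs start from the definition of the radius and use no formula for it.

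## 2. Statement of the problem

Let $N_m=\{1,\dots,m\}$ and $\mathbf E^m=\{0,1\}^m$, where $m\ge2$. Fix a feasible set $X\subseteq\mathbf E^m$ with $|X|>1$, and a non-empty set $T$ of permutations of $N_m$. Define $tx\in\mathbf E^m$ by $(tx)_{t(j)}=x_j$, and put $Tx=\{tx: t\in T\}$. A matrix $C=(c_{ij})\in\mathbf R^{n\times m}$ with rows $C_i$ determines the partial criteria
$$f_i(x,C_i)=\max_{t\in T}\sum_{j:\,x_j=1}c_{it(j)}=\max_{y\in Tx}C_iy,\qquad i\in N_n,$$
which are to be minimized.

A solution $x'$ *dominates* $x$ if $f_i(x',C_i)\le f_i(x,C_i)$ for all $i$, with at least one strict inequality. The undominated solutions are called *efficient*, and they form the Pareto set $P^n(C)$. Write $\|\cdot\|$ for the largest absolute entry of a vector or matrix. The *stability radius* of $x^0\in P^n(C)$ is
$$\rho^n(x^0,C)=\inf\{\|C'\|:\ x^0\notin P^n(C+C')\},\qquad \inf\emptyset=\infty .$$
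This is the radius of Emelichev et al. (2004).

Multiplying $C$ by a positive number multiplies the radius by the same number. We therefore study the *best relative radius*
$$R^n(X,T)=\sup\{\rho^n(x^0,C):\ \|C\|\le1,\ x^0\in P^n(C)\}.$$
An upper bound $R^n(X,T)\le\varepsilon$ means that $\rho^n(x^0,C)\le\varepsilon\|C\|$ for all matrices $C$ and all their efficient solutions.

## 3. Basic results

We begin with two lower bounds, which limit how unstable a problem can be.

**THEOREM 3.1.** *For all $X$, $T$ and $n$,*
$$R^n(X,T)\ge \frac{2^{-\lceil m/n\rceil}}{2m}.$$

*Proof.* Put $b=\lceil m/n\rceil$. Split $N_m$ into consecutive intervals $J_1,\dots,J_n$ of at most $b$ elements each, some possibly empty. Order $\mathbf E^m$ lexicographically, and let $y(x)$ be the greatest element of $Tx$. Choose $x^0\in X$ with the least $y(x^0)$, and write $y^0=y(x^0)$ and $s_j=2y^0_j-1$. Define
$$c_{ij}=\begin{cases}2m\,2^{b}s_j&\text{if } j\in J_h,\ h<i,\\ 2m\,2^{b-p}&\text{if } j \text{ is the $p$-th element of } J_i,\\ s_j&\text{if } j\in J_h,\ h>i.\end{cases}$$
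Since $\|C\|\le 2m2^b$, it suffices to show that $x^0\in P^n(\tilde C)$ whenever $\|\tilde C-C\|<1$.

Fix $i$ and $y\ne y^0$. Let $e'$ and $e$ count the disagreements of $y$ and $y^0$ in the intervals $J_h$ with $h<i$ and $h>i$, respectively. Then
$$C_i(y-y^0)=2m(\beta-2^be')-e,$$
where the integer $\beta$ comes from $J_i$ and $|\beta|<2^b$. If there is a disagreement in $J_i$, then $\beta$ has the sign of $y_j-y_j^0$ at the first one. Replacing $C_i$ by $\tilde C_i$ changes the left side by less than the total number of disagreements.

Suppose that $y$ precedes $y^0$. If they disagree in $J_1\cup\dots\cup J_i$, then $\beta-2^be'\le-1$, so $\tilde C_i(y-y^0)<-2m+m<0$. Otherwise $\tilde C_i(y-y^0)<-e+e=0$. Hence $f_i(x^0,\tilde C_i)=\tilde C_iy^0$ for all $i$.

Now take any $x\in X$. If $y(x)=y^0$, then $f_i(x,\tilde C_i)\ge f_i(x^0,\tilde C_i)$ for all $i$. Otherwise $y(x)$ follows $y^0$. Let $J_i$ contain their first disagreement. Then $e'=0$ and $\beta\ge1$, so
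$$f_i(x,\tilde C_i)-f_i(x^0,\tilde C_i)\ge \tilde C_i(y(x)-y^0)>2m-m-m=0.$$
In neither case does $x$ dominate $x^0$. ∎

For a non-empty set $F\subseteq\mathbf E^m$ put $h_F(c)=\max_{y\in F}cy$.

**LEMMA 3.1.** *Let $\mathcal F$ be a non-empty family of non-empty subsets of $\mathbf E^m$, each with at most $q$ elements. There exist $F^0\in\mathcal F$ and $c\in\mathbf R^m$ with $\|c\|\le(4m)^{q-1}$ such that $h_{F^0}(\tilde c)\le h_F(\tilde c)$ whenever $F\in\mathcal F$ and $\|\tilde c-c\|<1$.*

*Proof.* We use induction on $q$. If $\mathcal F$ contains a singleton $\{y^0\}$, take it as $F^0$ and put $c_j=1-2y_j^0$. Then $y^0$ minimizes $\tilde cy$ on all of $\mathbf E^m$. This covers $q=1$.

Otherwise choose a member of $\mathcal F$ whose set $K$ of constant coordinates has the largest size. Let $\alpha_p$, $p\in K$, be the values of these coordinates. Let $\mathcal G$ consist of the members of $\mathcal F$ contained in the subcube $S=\{y: y_p=\alpha_p \text{ for } p\in K\}$. Fix $j\notin K$. By the choice of $K$, the coordinate $y_j$ takes both values on every $G\in\mathcal G$. So the sets $G'=\{y\in G:y_j=1\}$ are non-empty and have at most $q-1$ elements.

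Apply the induction hypothesis to these sets. It gives a set $(G^0)'$ with $G^0\in\mathcal G$, and a vector $c$ with $\|c\|\le M=(4m)^{q-2}$. Redefine
$$c_j=2mM,\qquad c_p=4mM(1-2\alpha_p),\quad p\in K.$$
All points of all the sets $G'$ agree on $K\cup\{j\}$. Hence $(G^0)'$ still minimizes $h_{G'}(\tilde c)$ whenever $\|\tilde c-c\|<1$.

For such $\tilde c$, the entries outside $K\cup\{j\}$ are less than $2M$ in absolute value. If $y,y'\in S$, $y_j=1$ and $y'_j=0$, then
$$\tilde c(y-y')>(2mM-1)-2M(m-1)>0 .$$
Thus $h_G(\tilde c)=h_{G'}(\tilde c)$ for $G\in\mathcal G$. If $y\notin S$ and $y'\in S$, then
$$\tilde c(y-y')>(4mM-1)-(2mM+1)-2M(m-1)\ge0 .$$
Thus $h_F(\tilde c)>h_{G^0}(\tilde c)$ for $F\in\mathcal F\setminus\mathcal G$. So $F^0=G^0$ has the required property. ∎

**THEOREM 3.2.** *For all $X$, $T$ and $n$, we have $R^n(X,T)\ge(4m)^{1-|T|}$.*

*Proof.* Apply Lemma 3.1 to $\{Tx:x\in X\}$ with $q=|T|$, and let $F^0=Tx^0$. Take all rows of $C$ equal to $c$. After any perturbation of norm less than 1, the solution $x^0$ minimizes every partial criterion, so it is efficient. ∎

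We turn to the construction. Fix an integer $k\ge4$ and put
$$d=k^3,\qquad g=\lceil\log_2 4k\rceil,\qquad r=2^{g-1},$$
so that $2k\le r<4k$. Let $m\ge4gd$. The elements of $V=\{-1,1\}^g$ will be called *words*. We list them in opposite pairs, $V=\{\pm v^1,\dots,\pm v^r\}$. The componentwise product of words is denoted by $\circ$, and $\mathbf 1$ is the all-ones word. For a vector $v$ of signs, $[v]$ is the Boolean string obtained by writing $10$ for each $1$ and $01$ for each $-1$.

*The feasible set.* Give each *item* $j\in N_d$ a *key* $u_j\in V$ and a *label* $\lambda_j\in V$. The labels divide the items into $r$ *blocks* $B_l=B_l^+\cup B_l^-$, with *sides*
$$B_l^+=\{j:\lambda_j=v^l\},\qquad B_l^-=\{j:\lambda_j=-v^l\}.$$
We require only that $|B_l|\le k^2$ for all $l\in N_r$. Blocks may be empty. The set $X$ consists of all the resulting strings
$$x=[u_1]\dots[u_d]\ [u_1\circ\lambda_1]\dots[u_d\circ\lambda_d]\ 0\dots0\ \in\mathbf E^m .$$
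The first $4gd$ positions thus form $2d$ *fields*, each made of $g$ consecutive pairs of positions. The string $x$ determines the keys and labels.

*The permutations.* We say that a permutation $t$ *carries* one field to another *with mask* $v\in V$ if, for each $p\in N_g$, it maps the $p$-th pair of the first field onto the $p$-th pair of the second, keeping the order when $v_p=1$ and reversing it when $v_p=-1$. If the first field of $x$ contains $[z]$, then the second field of $tx$ contains $[z\circ v]$.

For $\varepsilon\in\{-1,1\}^r$ let $\Lambda_\varepsilon=\{\varepsilon_1v^1,\dots,\varepsilon_rv^r\}$. A permutation $t$ belongs to $T$ if there is an $\varepsilon$ such that, for every $j\in N_d$, one of the following holds:

(a) $t$ carries field $j$ to field $j$ with a mask other than $\mathbf 1$;

(b) $t$ carries field $d+j$ to field $j$ with a mask from $\Lambda_\varepsilon$.

There is no condition on the remaining positions.

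*The weights.* Let $C\in\mathbf R^{n\times m}$. For $j\in N_d$ and $p\in N_g$, let $s,s+1$ be the positions of the $p$-th pair of field $j$, and put
$$a_{ijp}=\tfrac12(c_{is}-c_{i,s+1}).$$
Then $|a_{ijp}|\le\|C\|$. To change $a_{ijp}$ by $\eta$, we add $\eta$ to $c_{is}$ and subtract it from $c_{i,s+1}$. Changes of this kind for different triples $(i,j,p)$ involve disjoint entries of $C$.

For a solution with keys $u_j=(u_{j1},\dots,u_{jg})$ define
$$w_{ij}=\max\Big\{0,\ \min_{p\in N_g}u_{jp}a_{ijp}\Big\},\qquad w_i(B)=\sum_{j\in B}w_{ij}.$$
We call $w^j=(w_{1j},\dots,w_{nj})$ the *weight vector* of item $j$. It does not depend on the labels.

**LEMMA 3.2.** *For every $x\in X$ and $i\in N_n$,*
$$f_i(x,C_i)=\gamma(C_i)-2\sum_{l=1}^r\min\{w_i(B_l^+),\,w_i(B_l^-)\},\tag{1}$$
*where $\gamma(C_i)$ does not depend on $x$.*

*Proof.* Fix $\varepsilon$ and consider the permutations that it admits. For $j\in N_d$, field $j$ of $tx$ contains some string $[z_j]$. Option (a) produces exactly the words $z_j\ne u_j$. Option (b) with mask $v$ produces $u_j\circ\lambda_j\circ v$, which equals $u_j$ exactly when $v=\lambda_j$. So $z_j$ ranges over $V$ if $\lambda_j\in\Lambda_\varepsilon$, and over $V\setminus\{u_j\}$ otherwise. The choices for different $j$ are independent.

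Every $x\in X$ has $2gd$ ones, and $gd$ of them are sent to the first $d$ fields. Whatever the words $z_j$ are, the other $gd$ ones can be placed arbitrarily in the remaining positions. Their largest contribution to $C_i(tx)$ depends on $C_i$ only.

Field $j$ contributes half the sum of its costs, plus $\sum_pa_{ijp}z_{jp}$. The maximum of the last sum over $V$ is $\sum_p|a_{ijp}|$. Its maximum over $V\setminus\{u_j\}$ is
$$\sum_p|a_{ijp}|-2w_{ij}.$$
Indeed, if all products $u_{jp}a_{ijp}$ are positive, the best word other than $u_j$ differs from it in one coordinate with the least $|a_{ijp}|$. Otherwise $w_{ij}=0$, and the maximum over $V$ is attained at a word other than $u_j$.

So for fixed $\varepsilon$ the largest value of $C_i(tx)$ is $\gamma(C_i)-2\sum_{j:\lambda_j\notin\Lambda_\varepsilon}w_{ij}$. The sum runs over one side of each block, and $\varepsilon$ selects these sides freely. Maximizing over $\varepsilon$ gives (1). ∎

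Call a set $B$ of items *balanceable* if $\sum_{j\in B}\pm w^j=0$ for some choice of signs. The empty set is balanceable, and so is a disjoint union of balanceable sets. The next lemma says that some of the blocks can be regrouped into balanceable sets with no item left over.

**LEMMA 3.3.** *Let $U\ge1$ and $(k^2U)^n\le2^k$. Suppose that all $w^j$ are integer vectors with $\|w^j\|\le U$. Let $B_1,\dots,B_k$ be disjoint sets of at most $k^2$ items each. Then there is a non-empty $I\subseteq N_k$ such that $\bigcup_{l\in I}B_l$ is a disjoint union of $|I|+1$ balanceable sets of at most $k^2$ items each, some possibly empty.*

*Proof.* Take any $k$ integer vectors in $\mathbf R^n$ of norm at most $(k-1)U$. In each coordinate their subset sums take at most $k(k-1)U+1<k^2U$ values. So there are fewer than $2^k$ subset sums, and two different subsets have the same sum. Thus any such $k$ vectors satisfy a non-trivial linear relation with coefficients in $\{-1,0,1\}$.

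Let $Z_l$ be a maximal balanceable subset of $B_l$, and let $D_l=B_l\setminus Z_l$. If $D_l$ had $k$ items, a relation among their vectors would enlarge $Z_l$. Hence $|D_l|\le k-1$, and the vectors $s^l=\sum_{j\in D_l}w^j$ have norm at most $(k-1)U$.

These $k$ vectors in turn satisfy a non-trivial relation $\sum_l\eta_ls^l=0$ with $\eta_l\in\{-1,0,1\}$. Put $I=\{l:\eta_l\ne0\}$ and $D=\bigcup_{l\in I}D_l$. Giving the sign $\eta_l$ to all items of $D_l$ shows that $D$ is balanceable. Also $|D|\le k(k-1)$. The required sets are $D$ and the $Z_l$ with $l\in I$. ∎

**THEOREM 3.3.** *Let $k\ge4$ be an integer and let $m\ge4k^3\lceil\log_24k\rceil$. For the sets $X$ and $T$ constructed above, every $n\ge1$, every $C\in\mathbf R^{n\times m}$ and every $x^0\in P^n(C)$,*
$$\rho^n(x^0,C)\le4k^2\,2^{-k/n}\,\|C\|.$$

*Proof.* Put $Q=2^{k/n}/(2k^2)$. By homogeneity it is enough to prove that $\rho^n(x^0,C)\le2$ when $\|C\|\le Q$.

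*Step 1: freeing a block.* The two smallest blocks of $x^0$ together contain at most $2d/r\le k^2$ items. Merge them, plus side with plus side and minus side with minus side, and keep all keys. This gives $x^1\in X$ with an empty block. Since
$$\min\{\alpha+\alpha',\beta+\beta'\}\ge\min\{\alpha,\beta\}+\min\{\alpha',\beta'\},$$
formula (1) shows that $x^1$ is at least as good as $x^0$ in every criterion, for every matrix. So whenever $x^1$ is dominated, $x^0$ is dominated too. From now on keys, blocks and weights refer to $x^1$.

Call a block *large* if it has at least two items. There are at least $k$ large blocks, since otherwise
$$d\le(k-1)k^2+r<k^3-k^2+4k\le k^3 .$$

*Step 2: blocks of zero weight.* Consider a matrix for which all $a_{ijp}$ are non-zero and some large block has only zero weight vectors. We claim that $x^1$ is dominated for this matrix.

Take two items of that block and put them on opposite sides of it. For each of these items $j$, replace the key by $(\operatorname{sign}a_{1j1},\dots,\operatorname{sign}a_{1jg})$. The minimum belonging to this block in (1) was zero in every criterion. It is now non-negative in every criterion and positive in the first. The other blocks are unchanged, and the claim follows.

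In particular, for any $\delta>0$ the claim applies to a matrix of norm $\delta$ with $a_{ijp}=-\delta u_{jp}$. Letting $\delta\to0$ gives $\rho^n(x^0,C)\le\|C\|$. This settles the case $Q\le2$, so assume $Q>2$.

*Step 3: the perturbation.* Replace each $a_{ijp}$ by a non-zero integer at distance at most 1. If some large block now has only zero weight vectors, Step 2 finishes the proof.

Otherwise consider each large block whose two sides have equal weight in all criteria. Choose an item $j$ in it and an index $i$ with $w_{ij}>0$, and add $u_{jp}$ to $a_{ijp}$ for every $p$. This increases $w_{ij}$ by 1 and changes no other weight.

We obtain a matrix $C^*$ with $\|C^*-C\|\le2$. Its weights are integers not exceeding $Q+2\le2Q$. The two sides of every large block now differ in weight in at least one criterion.

*Step 4: regrouping.* Apply Lemma 3.3 to $k$ large blocks, with the weights of $C^*$ and $U=2Q$. This is allowed because $(k^2U)^n=2^k$. Replace the blocks indexed by $I$, together with the empty block, by the $|I|+1$ balanceable sets. Choose the sides of each new block according to its balancing signs, and keep all keys. The result is a solution $x^2\in X$ with the same weight vectors.

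In every criterion, the minima of the new blocks in (1) add up to exactly half the total weight of the regrouped items. The minima of the old blocks add up to at most half of it. By Step 3 and $I\ne\emptyset$, they add up to strictly less than half in some criterion. Hence $x^2$ dominates $x^1$ for $C^*$, and $x^0\notin P^n(C^*)$. ∎

**COROLLARY 3.1.** *For $m\ge1024$ and $n\ge1$,*
$$\frac{1}{4m}\,2^{-m/n}\ \le\ \min_{X,T}R^n(X,T)\ \le\ m\,2^{-(m/\log_2m)^{1/3}/(2n)},$$
*where the minimum is over all problems with $m$ variables. One pair $X,T$ satisfies the upper bound for all $n$.*

*Proof.* The lower bound follows from Theorem 3.1. For the upper bound put $\mu=(m/\log_2m)^{1/3}$ and $k=\max\{4,\lceil\mu/2\rceil\}$.

If $k=4$, then $4gk^3=1024\le m$. If $k\ge5$, then $\mu/2>k-1\ge4k/5$, so $4k^3<\mu^3$. In this case also $g\le\log_28k\le\log_2m$, so again $4gk^3\le m$. Now apply Theorem 3.3, using $4k^2\le m$ and $k\ge\mu/2$. ∎

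## 4. Supplementary remarks

When $|T|=1$, the criteria are linear and $R^n(X,T)=1$. The lower bound is Theorem 3.2. The upper bound holds because every solution is dominated for some matrix of arbitrarily small norm.

In the scalar case ($n=1$), call a cost vector $c$ *isolating* if there is a vector $y^0$ that is the only maximizer of $cy$ on $Tx$ for every optimal $x$. For $|T|=1$ this is uniqueness of the optimum, as in the isolation lemma. The vector $(1,2,4,\dots,2^{m-1})$ is isolating for all $X$ and $T$, since its subset sums are distinct.

**COROLLARY 4.1.** *In the problem of Theorem 3.3 with $n=1$, every isolating integer vector $c$ satisfies $\|c\|\ge 2^k/(4k^2m)$.*

*Proof.* If $\|\tilde c-c\|<1/m$, then every strict inequality $cy<cy'$ between Boolean vectors holds also for $\tilde c$. So all solutions optimal for $c$ have the value $\tilde cy^0$, and all other solutions have larger values. The optimal solutions therefore have radius at least $1/m$. It remains to apply Theorem 3.3. ∎

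Additional criteria restore stability, but many are needed. By Theorem 3.1, any $n\ge m/\log_2m$ gives $R^n(X,T)\ge1/(4m^2)$ for all $X$ and $T$. In the problem of Corollary 3.1, an inverse polynomial relative radius requires $n=\Omega(m^{1/3}/\log^{4/3}m)$. The choice of norm matters little: using another entrywise Hölder norm for both the matrix and its perturbation changes all our bounds on the relative radius by a factor of at most $nm$.

Two questions remain open. First, for fixed $n$, Corollary 3.1 places $-\log\min_{X,T}R^n(X,T)$ between $m^{1/3-o(1)}$ and $O(m)$, and we have not determined its order. Second, our set $T$ has at least $(m-2gd)!$ elements and is not a group, although formula (1) evaluates the criteria in polynomial time. We do not know whether $R^1(X,T)$ can be superpolynomially small when $T$ has polynomial size or is a group.

We close with a small example, which shows that Theorem 3.2 has the right order for $|T|=2$ and $n=1$. Let $m=2\ell$ with $\ell\ge2$, and let $X=\{[v]:v\in\{-1,1\}^\ell\}$. Let $T$ consist of the identity and the permutation that reverses every pair. Then
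$$f_1([v],c)=\tfrac12\sum_{j=1}^mc_j+|av|,\qquad a_j=\tfrac12(c_{2j-1}-c_{2j}),$$
which is the number partitioning problem.

Suppose that $\|c\|\le1$ and that an optimal solution $[v]$ has radius greater than $\eta>0$. One of the vectors $a'=a\pm\eta v$ satisfies $|a'v|\ge\eta\ell$. Choosing signs greedily gives a $v'$ with $|a'v'|\le\|a'\|\le1+\eta$. Since $[v]$ remains optimal, $\eta\ell\le1+\eta$. Together with Theorem 3.2 this gives
$$\frac1{4m}\le R^1(X,T)\le\frac2{m-2}.$$
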